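# ALS versus SP: The Largest Speedup of Augmented Lagrangian Sketching for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Augmented Lagrangian Sketching* (ALS) replaces the exact projection of the *Sketch & Project* (SP) method by a penalty and a multiplier that is passed from one random sketch to the next. We ask how much faster than SP it can be when both methods use the same sketches. For sketches with $p$ columns, the mean-square convergence gap of ALS can exceed that of SP by any factor below $2p-1$, on every system of rank $r>p$. The factor never exceeds $\max\{2p+1,5\}$. For $p\neq2$ and $r>3p$ it is at most $2p-1+8/(r-3p)$, so $2p-1$ is the exact constant as the rank grows. In particular, *Augmented Kaczmarz* gains essentially nothing over *Randomized Kaczmarz* on large systems. We also determine how early the gain can appear. If $\lambda$ is the usual rate constant of SP, then ALS needs about $2/\lambda$ iterations to make the error small, and suitable sketches make the error exponentially small in $p$ just after that time.

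## 1. Introduction

We study two randomized methods for the projection problem
$$x^*=\arg\min_{x\in\mathbb R^n}\|x-x_0\|_B^2\quad\textbf{subject to}\quad Ax=b,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, the system is consistent, and $B\succ0$. At each iteration both methods draw a random matrix $S\in\mathbb R^{m\times p}$. The SP method [3] projects exactly onto the sketched equations $S^\top Ax=S^\top b$. The ALS method of Morshed [1] applies one step of the method of multipliers to them.

ALS has an unusual feature. It keeps a single multiplier $z\in\mathbb R^p$ and passes it to the next iteration, although that iteration sees different equations. *Can a multiplier computed for other equations do better than solving the present equations exactly, and by how much?*

### 1.1 Related Works

SP contains the Randomized Kaczmarz method [5] and many of its relatives. Its worst-case mean squared error after $k$ steps lies between $(1-\lambda)^{2k}$ and $(1-\lambda)^k$, where $\lambda$ is the smallest positive eigenvalue of the expected projector [3, 4]. Agaskar, Wang and Lu [6] expressed the exact rate of Randomized Kaczmarz through a Kronecker product, a device that we also use. Later work gives sharp estimates of $\lambda$ [7] and last-iterate bounds that do not involve it [8].

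**Penalty Methods & Extensions.** ALS and its multiplier-free version, *Penalty Sketching* (PS), were introduced in [1], following the Kaczmarz case in [2]. Both papers report gains over exact projection, but the rate they prove for the augmented method is never better than $1-\lambda$. Regularized projections have since been used in block Kaczmarz solvers [9, 10]. Nesterov acceleration of SP [11] is a different mechanism, which keeps a second vector in $\mathbb R^n$. We know of no earlier proof that ALS can beat SP, and of no bound on how far it can do so.

**Non-reversible Acceleration.** An ALS step is the resolvent of a skew-symmetric matrix, as in Rockafellar's proximal method of multipliers [12]. Skew-symmetric terms are known to accelerate linear dynamics, and the best resulting rate is the trace divided by the dimension [13, 14]. Our Lemma 3.2 is a trace bound in that spirit, with the number of multipliers in place of the dimension. It uses the indefinite inner product of a saddle point matrix [15], and an eigenvalue count of the kind found in [16, 17].

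### 1.2 Notation

We write $r=\operatorname{Rank}(A)$, $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sr}$ for the spectral radius. The positive part of a number or symmetric matrix $X$ is $X_+$. Sketches are drawn independently from a distribution $\mathcal D$ on $m\times p$ matrices.

**Definition 1.1.** The *gap* $\delta$ of a method is given by
$$1-\delta=\limsup_{k\to\infty}\ \sup_{\|x_0-x^*\|_B=1}\big(\mathbb E\|x_k-x^*\|_B^2\big)^{1/k}.$$
For ALS we use a fixed penalty and $z_0=0$.

When the gaps are small, $\delta_{\rm ALS}/\delta_{\rm SP}$ is, to first order, the factor by which ALS reduces the iteration count at high accuracy.

**Contributions.** Fix any system of rank $r>p$ and any parameters $B,G,\rho$ of ALS. The suprema below run over all $\mathcal D$ satisfying Assumption 1 of section 2.

- We prove (Theorems 3.4 and 4.2) that
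$$2p-1\ \le\ \sup_{\mathcal D}\frac{\delta_{\rm ALS}}{\delta_{\rm SP}}\ \le\ \max\{2p+1,\,5\}.$$
- For $p\ne2$ and $r>3p$ we sharpen the upper bound (Theorems 3.4 and 3.5) to
$$\sup_{\mathcal D}\frac{\delta_{\rm ALS}}{\delta_{\rm SP}}\ \le\ 2p-1+\frac{8}{r-3p}.$$
- We show that ALS needs about $2/\lambda$ iterations under every nondecreasing penalty schedule, and that the constant $2$ is optimal as $p$ grows (Theorems 3.6 and 4.2).

**Outline.** Section 2 puts both methods in a normal form. Section 3 proves the limits on the speed of ALS, and section 4 constructs sketches that attain them. Section 5 treats particular methods. An elementary matrix inequality is proved in the appendix.

## 2. Lagrangian Sketching in Normal Form

**The Sketch-and-Project method.** The SP update is
$$x_{k+1}=x_k-B^{-1}A^\top S(S^\top AB^{-1}A^\top S)^\dagger S^\top(Ax_k-b).$$

**Augmented Lagrangian Sketching.** Given a $p\times p$ matrix $G\succ0$ and a penalty $\rho>0$, the ALS update of [1] is the unique solution of
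$$x_{k+1}=x_k-B^{-1}A^\top Sz_{k+1},\qquad z_{k+1}=z_k+\rho\,G^{-1}S^\top(Ax_{k+1}-b).\tag{2.1}$$

For both methods, $B^{1/2}(x_k-x^*)$ stays in $\operatorname{Range}(B^{-1/2}A^\top)$. Let the columns of $U\in\mathbb R^{n\times r}$ be an orthonormal basis of this space, and set
$$e_k=U^\top B^{1/2}(x_k-x^*),\qquad w_k=\rho^{-1/2}G^{1/2}z_k,\qquad Y=\sqrt\rho\;U^\top B^{-1/2}A^\top SG^{-1/2}.$$
Every $r\times p$ matrix $Y$ arises from some $S$. The state $u_k=(e_k,w_k)$ satisfies $\|u_k\|^2=\|x_k-x^*\|_B^2+\|z_k\|_G^2/\rho$, which is the Lyapunov function of [1].

Let $P$ be the orthogonal projector onto $\operatorname{Range}(Y)$, and define
$$Q=I-P,\quad Z=I-(I+YY^\top)^{-1},\quad W=I-(I+Y^\top Y)^{-1},\quad F=(I+YY^\top)^{-1}Y.$$
In these variables SP reads $e_{k+1}=Qe_k$.

**Lemma 2.1.** *ALS reads $u_{k+1}=Tu_k$, where*
$$T=(I+\Omega)^{-1},\qquad \Omega=\begin{pmatrix}0&Y\\-Y^\top&0\end{pmatrix},\qquad \Delta:=I-T=\begin{pmatrix}Z&F\\-F^\top&W\end{pmatrix}.$$
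*Moreover, $\|T\|\le1$ and $\operatorname{Tr}Z=\operatorname{Tr}W$. For every $u$ we have $u^\top\Delta u=\|\Delta u\|^2$, and the first block of $\Delta u$ lies in $\operatorname{Range}(P)$.*

*Proof.* Equations (2.1) become $e_{k+1}=e_k-Yw_{k+1}$ and $w_{k+1}=w_k+Y^\top e_{k+1}$. Block inversion gives $\Delta$. The traces agree because $YY^\top$ and $Y^\top Y$ have the same nonzero eigenvalues. Finally, $\Delta u=\Omega Tu$ is orthogonal to $Tu$ and has its first block in $\operatorname{Range}(Y)$. This gives the remaining claims. ∎

The following condition is implied by the standing assumption of [1], and we impose it throughout.

**Assumption 1.** $\lambda:=\lambda_{\min}(\mathbb E[P])>0$ and $\gamma:=\lambda_{\min}(\mathbb E[W])>0$.

Write $\mathbf T_k=T_k\cdots T_1$ and $\mathbf Q_k=Q_k\cdots Q_1$ for the products generated by $k$ independent sketches.

**Lemma 2.2.** *The following hold.*

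1. $1-\delta_{\rm ALS}=\lim_k(\mathbb E\|\mathbf T_k\|^2)^{1/k}$ *and* $1-\delta_{\rm SP}=\lim_k(\mathbb E\|\mathbf Q_k\|^2)^{1/k}$.
2. $\delta_{\rm SP}=\lambda_{\min}(I-\mathbb E[Q\otimes Q])\in[\lambda,2\lambda]$.
3. *There is $X\succeq0$ with $\|X\|_F=1$ and $\delta_{\rm SP}=1-\mathbb E\|QXQ\|_F^2$.*

*Proof.* The limits exist by submultiplicativity, and the formula for SP follows from the equivalence of norms.

For ALS, let $\Pi=\operatorname{diag}(I_r,0)$ and $\pi_k=\mathbb E\|\Pi\mathbf T_k\Pi\|_F^2$. Then $1-\delta_{\rm ALS}=\limsup\pi_k^{1/k}$. If $Fw=0$ almost surely, then $\mathbb E[W]w=0$, so $w=0$. Hence both $\Pi+\mathbb E[T^\top\Pi T]$ and $\Pi+\mathbb E[T\Pi T^\top]$ dominate $cI$ for some $c>0$. Part 1 follows from
$$\pi_k\le\mathbb E\|\mathbf T_k\|_F^2\le c^{-2}(\pi_k+2\pi_{k+1}+\pi_{k+2}).$$

The operator $\Phi=\mathbb E[Q\otimes Q]$, which acts by $X\mapsto\mathbb E[QXQ]$, is symmetric positive semidefinite. We have
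$$\|\Phi\|^k=\|\mathbb E[\mathbf Q_k\otimes\mathbf Q_k]\|\le\mathbb E\|\mathbf Q_k\|_F^2=\operatorname{Tr}\big(\Phi^k(I)\big)\le r\|\Phi\|^k.$$
Together with $P\otimes I\preceq I-Q\otimes Q\preceq P\otimes I+I\otimes P$, this proves part 2.

If $\Phi=0$, part 3 is trivial. Otherwise $\Phi^k(I)/\|\Phi\|^k$ converges to a positive semidefinite matrix in the top eigenspace of $\Phi$, with trace at least $1$. Normalizing this matrix gives $X$. ∎

## 3. Convergence Theory

We first bound the decay of the expected iterate. We then apply that bound to a reweighted distribution in order to compare mean-square rates.

We call
$$L=\begin{pmatrix}D&C\\-C^\top&\Gamma\end{pmatrix},\qquad D\succ0,\quad\Gamma\succ0,$$
a *saddle matrix*. We write $\Sigma(L)=D+C\Gamma^{-1}C^\top$ for its Schur complement, and $\ell(L)>0$ for the smallest real part of its eigenvalues. Since $Z$ and $P$ have the same null space, $\mathbb E[\Delta]$ is a saddle matrix.

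**Lemma 3.1.** *Let $\Delta'$ be a bounded random matrix whose mean $L$ is a saddle matrix, and let $P'$ be a random orthogonal projector. Suppose that, for all $u$, we have $u^\top\Delta'u=\|\Delta'u\|^2$ and the first block $(\Delta'u)_1$ lies in $\operatorname{Range}(P')$. Then $\Sigma(L)\preceq\mathbb E[P']$.*

*Proof.* Given $e$, take $u=(e,\Gamma^{-1}C^\top e)$, so that $Lu=(\Sigma(L)e,0)$. The number $a=e^\top\Sigma(L)e$ equals $u^\top Lu=\mathbb E\|\Delta'u\|^2$. It also satisfies
$$a=\mathbb E\big[(P'e)^\top(\Delta'u)_1\big]\le\big(e^\top\mathbb E[P']e\big)^{1/2}a^{1/2}.\qquad∎$$

The next lemma limits how far the spectrum of $\Sigma(L)$ can lie below $\ell(L)$. Define
$$N_{p,r}=2p-1+\frac{6}{3+(r-3p)_+}\ \le\ 2p+1.$$

**Lemma 3.2.** *Let $L$ be a saddle matrix with diagonal blocks of sizes $r$ and $p$. Then*
$$\operatorname{Tr}\big(\ell(L)\,\Sigma(L)^{-1}-I\big)_+\le2p.$$
*If $\operatorname{Tr}D=\operatorname{Tr}\Gamma$, the right side can be replaced by $N_{p,r}-1$.*

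*Proof.* The second claim is new only for $r>3p$, so we impose the trace condition only in that case. By continuity we may assume that $L$ has simple eigenvalues. Indeed, the discriminant of the characteristic polynomial is a polynomial on the relevant linear space of triples $(D,C,\Gamma)$, and it is nonzero at a suitable diagonal matrix. By scaling we may also assume $\ell(L)=1$.

Let $K=L^{-1}$ have eigenvalues $\kappa_i$ and eigenvectors $u_i$. Then
$$0<\operatorname{Re}\kappa_i\le\frac1{\operatorname{Re}(1/\kappa_i)}\le1.\tag{3.1}$$
With $J=\operatorname{diag}(I_r,-I_p)$, the matrix $JK$ is symmetric. Hence $(\bar\kappa_i-\kappa_j)\,u_i^*Ju_j=0$. Define three index sets:

- $\mathcal I_0$ contains the $i$ with $\operatorname{Im}\kappa_i>0$;
- $\mathcal I_+$ contains the $i$ with $\kappa_i$ real and $u_i^*Ju_i>0$;
- $\mathcal I_-$ contains the remaining $i$ with $\kappa_i$ real.

The vectors indexed by these sets are mutually $J$-orthogonal, and $u_i^*Ju_i=0$ for $i\in\mathcal I_0$. The form $u^*Ju$ is therefore nonpositive on the span indexed by $\mathcal N=\mathcal I_0\cup\mathcal I_-$, and nonnegative on the span indexed by $\mathcal I_0\cup\mathcal I_+$. These spans have dimensions at most $p$ and $r$. Their dimensions add up to $p+r$, so $|\mathcal N|=p$.

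Fix $t\in(0,1)$, and let $n_\pm(t)$ count the $i\in\mathcal I_\pm$ with $\kappa_i>t$. Take the $u_i$ with $i\in\mathcal I_0$, those with $i\in\mathcal I_+$ and $\kappa_i>t$, and those with $i\in\mathcal I_-$ and $\kappa_i\le t$. The form $u^*J(K-tI)u$ is nonnegative on their span, which has dimension $p+n_+(t)-n_-(t)$. This span meets $\mathbb C^r\times\{0\}$ in dimension at least $n_+(t)-n_-(t)$.

The upper left block of $K$ is $\Sigma(L)^{-1}$. Thus at least $n_+(t)-n_-(t)$ of the eigenvalues $a_1,\dots,a_r$ of $\Sigma(L)^{-1}$ are at least $t$. Integrating over $t\in(0,1)$ gives
$$\sum_j\min\{a_j,1\}\ge\sum_{\mathcal I_+}\kappa_i-\sum_{\mathcal I_-}\kappa_i.$$
The lower right block of $K$ is $(\Gamma+C^\top D^{-1}C)^{-1}\succ0$, so
$$\sum_ja_j\le\operatorname{Tr}K=\sum_{\mathcal I_+}\kappa_i+\sum_{\mathcal I_-}\kappa_i+2\sum_{\mathcal I_0}\operatorname{Re}\kappa_i.$$
Subtracting, we obtain
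$$\sum_j(a_j-1)_+\le2\sum_{i\in\mathcal N}\operatorname{Re}\kappa_i.\tag{3.2}$$
By (3.1), this proves the first claim.

Now let $\operatorname{Tr}D=\operatorname{Tr}\Gamma$. The span indexed by $\mathcal N$ is $J$-nonpositive of dimension $p$, so it is a graph $\{(Rw,w):w\in\mathbb C^p\}$ with $\|R\|\le1$. Its orthogonal projector $\Pi_{\mathcal N}$ has lower right block $(I+R^*R)^{-1}\succeq I/2$. The span is invariant under $L$, and the symmetric part of $L$ is $\operatorname{diag}(D,\Gamma)$. Hence
$$\sigma:=\sum_{i\in\mathcal N}\operatorname{Re}\frac1{\kappa_i}=\operatorname{Re}\operatorname{Tr}(L\Pi_{\mathcal N})\ge\frac{\operatorname{Tr}\Gamma}2=\frac{\operatorname{Tr}L}4\ge\frac{\sigma+r}4.$$
So $\sigma\ge r/3$. The numbers $t_i=\operatorname{Re}(1/\kappa_i)-1$, $i\in\mathcal N$, are nonnegative and sum to at least $r/3-p$. By (3.1),
$$\sum_{\mathcal N}\operatorname{Re}\kappa_i\le p-\sum_{\mathcal N}\frac{t_i}{1+t_i}\le p-\frac{\sum t_i}{1+\sum t_i}\le p-1+\frac3{r-3p+3}.$$
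Substituting this in (3.2) completes the proof. ∎

**Lemma 3.3.** *Let $H$ be a bounded square-matrix-valued function of the sketch, and put $q_H=\lim_k(\mathbb E\|H_k\cdots H_1\|^2)^{1/k}$. Then*
$$\operatorname{sr}(\mathbb E[T\otimes H])\le\tfrac12(1-\delta_{\rm ALS}+q_H).$$

*Proof.* By independence, $\|(\mathbb E[T\otimes H])^k\|\le\mathbb E\big[\|\mathbf T_k\|\,\|H_k\cdots H_1\|\big]$. The Cauchy–Schwarz inequality and Lemma 2.2 bound the spectral radius by $\sqrt{(1-\delta_{\rm ALS})q_H}$, which is at most the stated arithmetic mean. ∎

We can now prove the main upper bound.

**Theorem 3.4.** *For every sketch distribution and all $B,G,\rho$,*
$$\delta_{\rm ALS}\le2N_{p,r}\,\lambda\qquad\text{and}\qquad\delta_{\rm ALS}\le\max\{N_{p,r},5\}\;\delta_{\rm SP}.$$

*Proof.* Let $h\in(0,1]$ be a scalar function of the sketch. Then $L_h=\mathbb E[h\Delta]$ is a saddle matrix whose diagonal blocks have equal traces. Lemma 3.1, applied to the distribution with density $h/\mathbb E[h]$, gives
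$$\Sigma(L_h)\preceq\mathbb E[hP].\tag{3.3}$$
The matrix $\mathbb E[hT]=\mathbb E[h]I-L_h$ has spectral radius at least $\mathbb E[h]-\ell(L_h)$. Lemma 3.3 with $q_h=\mathbb E[h^2]$ therefore yields
$$\delta_{\rm ALS}\le\mathbb E[(1-h)^2]+2\ell(L_h).\tag{3.4}$$
For $h=1$, Lemma 3.2 and (3.3) give $\ell(L_1)\le N_{p,r}\,\lambda_{\min}(\Sigma(L_1))\le N_{p,r}\lambda$. This proves the first bound.

For the second bound, put $N=\max\{N_{p,r},5\}$. Take $X$ from Lemma 2.2, let $\Xi\succeq0$ be the associated matrix of Lemma A.1, and set $s=\operatorname{Tr}(\Xi P)$.

By Lemma 3.2, the matrix $R=(\ell(L_h)\Sigma(L_h)^{-1}-I)_+$ has trace at most $N-1$. It also satisfies $\Sigma(L_h)\succeq\ell(L_h)(I+R)^{-1}$. Part 1 of Lemma A.1 and (3.3) then give
$$\ell(L_h)\le\operatorname{Tr}\big(\Xi\,\Sigma(L_h)\big)\le\mathbb E[hs].$$
Thus $\delta_{\rm ALS}\le\mathbb E[(1-h)^2+2hs]$ for every $h$. Choose $h=\max\{1-s,\varepsilon\}$ and let $\varepsilon\to0$. By part 2 of Lemma A.1,
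$$\delta_{\rm ALS}\le\mathbb E\big[1-(1-s)_+^2\big]\le N\,\mathbb E\big[1-\|QXQ\|_F^2\big]=N\delta_{\rm SP}.\qquad∎$$

The next theorem shows that a substantial gain requires a multiplier direction that is damped about as slowly as the error. It also settles the case $p=1$.

**Theorem 3.5.** *Let $\bar\delta=(\delta_{\rm ALS}+\delta_{\rm SP})/2$. Then $\bar\delta\,(1-\bar\delta/\gamma)\le\delta_{\rm SP}$. In particular, if $p=1$ and $r>3$, then*
$$\delta_{\rm ALS}\le\Big(1+\frac8{r-3}\Big)\delta_{\rm SP}.$$

*Proof.* We run ALS and SP on the same sketches. Put
$$\Delta'=I-T\otimes Q=\Delta\otimes Q+I\otimes P.$$
Its mean $L'$ is a saddle matrix with blocks
$$D'=I-\mathbb E[(I-Z)\otimes Q]\succeq\mathbb E[Z]\otimes I,\quad C'=\mathbb E[F\otimes Q],\quad\Gamma'=I-\mathbb E[(I-W)\otimes Q]\succeq\gamma I.$$
By Lemma 2.1, $\Delta'^\top\Delta'=\Delta^\top\Delta\otimes Q+I\otimes P$ is the symmetric part of $\Delta'$. Also, $Q\otimes Q$ annihilates the first block of $\Delta'u$ for every $u$. Lemma 3.1 with $P'=I-Q\otimes Q$, and Lemma 3.3 with $H=Q$, now give
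$$\lambda_{\min}(\Sigma(L'))\le\delta_{\rm SP},\qquad\ell(L')\ge\bar\delta.\tag{3.5}$$

The first claim is trivial if $\bar\delta\ge\gamma$, so assume $\bar\delta<\gamma$. For $0\le t<\bar\delta$ the matrix $L'-tI$ is nonsingular. Hence so is its Schur complement
$$D'-tI+C'(\Gamma'-tI)^{-1}C'^\top.$$
This symmetric matrix is positive definite at $t=0$, and therefore on the whole interval. Since $\Gamma'-tI\succeq(1-t/\gamma)\Gamma'$, we get $\Sigma(L')\succeq t(1-t/\gamma)I$. Letting $t\to\bar\delta$ and using (3.5) proves the first claim.

If $p=1$, then $\operatorname{Tr}\mathbb E[\Delta]=2\gamma$, so $\ell(\mathbb E[\Delta])\le2\gamma/(r+1)$. By (3.4) with $h=1$, we have $\delta_{\rm ALS}\le4\gamma/(r+1)$. We may assume $\delta_{\rm ALS}\ge\delta_{\rm SP}$, and then $\bar\delta/\gamma\le4/(r+1)$. The first claim gives $\bar\delta\le\frac{r+1}{r-3}\delta_{\rm SP}$, which rearranges to the second. ∎

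We turn to finite times. Here we allow the increasing penalties recommended in [1].

**Theorem 3.6.** *Run ALS from $z_0=0$ with any deterministic penalties $0<\rho_0\le\rho_1\le\cdots$. There is $x_0$ with $\|x_0-x^*\|_B=1$ such that, for all $k\ge1$,*
$$\|\mathbb E[x_k]-x^*\|_B\ \ge\ \frac{2-\lambda-\lambda k}{2-\lambda+\lambda k}.$$

*Proof.* Take $e_0=v$, a unit eigenvector of $\mathbb E[P]$ for $\lambda$. Define $w_j$ using $\rho_j$. Each step then applies $T$ and multiplies $w$ by $\sqrt{\rho_j/\rho_{j+1}}\le1$.

Let $\bar u_j=\mathbb E[u_j]$ and $a_j=v^\top\mathbb E[e_j]$. At step $j$, put $\eta=\Delta\bar u_j$ and $V=\mathbb E\|\eta-\mathbb E\eta\|^2$. Lemma 2.1 gives
$$\|\bar u_j\|^2-\|\bar u_{j+1}\|^2\ge2\mathbb E\|\eta\|^2-\|\mathbb E\eta\|^2\ge2V+(a_j-a_{j+1})^2.$$
The first block $\eta_1$ satisfies $v^\top\eta_1=(Pv)^\top\eta_1$, and $\mathbb E[Pv]=\lambda v$. Hence
$$(1-\lambda)(a_j-a_{j+1})=\mathbb E\big[(Pv-\lambda v)^\top(\eta_1-\mathbb E\eta_1)\big].$$
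Since $\mathbb E\|Pv-\lambda v\|^2=\lambda(1-\lambda)$, this implies $\lambda V\ge(1-\lambda)(a_j-a_{j+1})^2$. Summing over $j<k$, we obtain
$$1-a_k^2\ge\frac{2-\lambda}\lambda\sum_{j<k}(a_j-a_{j+1})^2\ge\frac{2-\lambda}{\lambda k}(1-a_k)^2.$$
If $a_k=1$ we are done. Otherwise, divide by $1-a_k$ and solve for $a_k$. ∎

## 4. Sampling Techniques

We now construct sketches that attain these bounds. They have $p-1$ fixed, weakly penalized columns and one random, strongly penalized column. The weak columns are tuned so that all slow modes decay at the same rate.

Let $d=2p-1$, let $\mathbf 1\in\mathbb R^d$ be the vector of ones, and define
$$(\Omega_0)_{ij}=\operatorname{sign}(i-j),\qquad\Lambda=\mathbf 1\mathbf 1^\top+\Omega_0.$$
Thus $\Lambda$ is lower triangular, with ones on the diagonal and twos below it. It is the classical matrix of a Laguerre filter cascade.

Call a vector *even* if reversing its coordinates preserves it, and *odd* if reversal changes its sign. The even and odd subspaces have dimensions $p$ and $p-1$. Reversal anticommutes with $\Omega_0$ and fixes $\mathbf 1$. In orthonormal bases of the two subspaces we therefore have
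$$\Omega_0=\begin{pmatrix}0&C_0\\-C_0^\top&0\end{pmatrix},\qquad\mathbf 1=\begin{pmatrix}g\\0\end{pmatrix}.\tag{4.1}$$

**Lemma 4.1.** *The following hold.*

1. *There is a unit vector $v\in\mathbb R^p$ with $C_0^\top v=0$ and $g^\top v=d^{-1/2}$.*
2. *Let $\alpha\in(0,1)$, $\zeta=\frac{1-\alpha}{1+\alpha}$ and $M=\operatorname{diag}(1,\zeta^2,\dots,\zeta^{2(d-1)})$. Then $y^\top M\Lambda y\ge\alpha\|y\|_M^2$ for all $y\in\mathbb R^d$.*

*Proof.* The unit vector $d^{-1/2}(1,-1,1,\dots,1)$ is even, lies in the null space of $\Omega_0$, and has coordinate sum $d^{-1/2}$. This proves part 1.

The symmetric part of $M^{1/2}\Lambda M^{-1/2}$ is the Toeplitz matrix $(\zeta^{|i-j|})$. Its symbol is the Poisson kernel, whose minimum is $\frac{1-\zeta}{1+\zeta}=\alpha$. This proves part 2. ∎

**Extremal Sketching.** Let $r>p$, and let $\xi$ be uniform on the $2(r-p)$ signed coordinate vectors of $\mathbb R^{r-p}$. Let $\mathcal D_\varepsilon$ be a sketch distribution for which
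$$Y=\begin{pmatrix}\varepsilon^2C_0&\varepsilon^{-2}g\\0&\varepsilon^{-3}\xi\end{pmatrix}.$$

**Theorem 4.2.** *For small $\varepsilon>0$, the distribution $\mathcal D_\varepsilon$ satisfies Assumption 1, and*
$$\liminf_{\varepsilon\to0}\frac{\delta_{\rm ALS}}{\delta_{\rm SP}}\ \ge\ \liminf_{\varepsilon\to0}\frac{\delta_{\rm ALS}}{2\lambda}\ \ge\ 2p-1.$$
*Moreover, fix $\tau>2$. For all sufficiently small $\varepsilon$, all $u_0$ and all $k\ge\tau/\lambda$,*
$$\mathbb E\|u_k\|^2\le\exp\Big(-\tfrac43(2p-1)\,\tau\,(1-2/\tau)^{3/2}\Big)\|u_0\|^2.\tag{4.2}$$

*Proof.* Extend the vector $v$ of Lemma 4.1 by zeros. For $c\in\mathbb R^p$ we have $|v^\top Yc|=\varepsilon^{-2}d^{-1/2}|c_p|$ and $\|Yc\|\ge\varepsilon^{-3}|c_p|$. Hence $\|Pv\|^2\le\varepsilon^2/d$, and so
$$\lambda\le\varepsilon^2/d.\tag{4.3}$$

Split the ALS state into a slow part $y$ and a fast part $f$. The slow part consists of the first $p$ coordinates of $e$ and the first $p-1$ coordinates of $w$. We identify it with $\mathbb R^d$ through (4.1). The fast part consists of the other $r-p$ coordinates of $e$ and the last coordinate of $w$, whose unit vector we call $\omega$. Fix $\alpha\in(0,1)$. Implied constants below depend only on $p,r,\alpha$.

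Write $\Omega=\Omega_1+\varepsilon^2\Omega_0$, where $\Omega_1$ comes from the last column of $Y$ and $\Omega_0$ is extended by zero. Let $T_1=(I+\Omega_1)^{-1}$ and $a=\varepsilon\mathbf 1+\xi$. The matrix $T_1$ has norm at most $\varepsilon^3$ on the invariant plane spanned by $a$ and $\omega$. It is the identity on the orthogonal complement of this plane. Therefore
$$T_1=I-\frac{aa^\top}{1+d\varepsilon^2}-\omega\omega^\top+O(\varepsilon^3),\qquad T=T_1-\varepsilon^2T_1\Omega_0T_1+O(\varepsilon^4).$$
In the coordinates $(y,f)$ this reads
$$T=\begin{pmatrix}I-\varepsilon^2\Lambda+O(\varepsilon^3)&-\varepsilon\mathbf 1\xi^\top+O(\varepsilon^3)\\O(\varepsilon)&I-\xi\xi^\top-\omega\omega^\top+O(\varepsilon^2)\end{pmatrix}.$$

Let $(y',f')=T(y,f)$. Since $\mathbb E[\xi]=0$, the cross term in $\mathbb E\|y'\|_M^2$ is $O(\varepsilon^3)\|y\|\|f\|$. Lemma 4.1 gives
$$\mathbb E\|y'\|_M^2\le\big(1-2\alpha\varepsilon^2+O(\varepsilon^3)\big)\|y\|_M^2+O(\varepsilon^2)\|f\|^2.$$
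On the fast space, $\mathbb E[\xi\xi^\top]+\omega\omega^\top\succeq I/(r-p)$. By Young's inequality, for small $\varepsilon$,
$$\mathbb E\|f'\|^2\le\Big(1-\frac1{2(r-p)}\Big)\|f\|^2+O(\varepsilon^2)\|y\|^2.\tag{4.4}$$
Thus $\Psi(u)=\|y\|_M^2+\varepsilon\|f\|^2$ satisfies
$$\mathbb E[\Psi(Tu)]\le\big(1-2\alpha\varepsilon^2+O(\varepsilon^3)\big)\Psi(u).\tag{4.5}$$

A null vector of $\mathbb E[P]$ or $\mathbb E[W]$ would give a nonzero state fixed by every $T$. This contradicts (4.5), so Assumption 1 holds. Inequality (4.5) also gives $\delta_{\rm ALS}\ge2\alpha\varepsilon^2-O(\varepsilon^3)$. The first claim follows from (4.3) and $\delta_{\rm SP}\le2\lambda$, because $\alpha<1$ is arbitrary.

For (4.2), let $\|u_0\|=1$. Since $\|u_k\|$ never increases, (4.3) shows that it suffices to treat $k=\lceil\tau d/\varepsilon^2\rceil$. At this time, (4.4) and $\|y_j\|\le1$ give $\mathbb E\|f_k\|^2=O(\varepsilon^2)$. By (4.5), uniformly in $u_0$,
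$$\mathbb E\|u_k\|^2\le\zeta^{-2(d-1)}e^{-2\alpha\tau d}+o(1)=\zeta^2e^{-2d(\alpha\tau+\log\zeta)}+o(1).$$
Choose $\alpha=\sqrt{1-2/\tau}$. Then
$$\alpha\tau+\log\zeta=\frac{2\alpha}{1-\alpha^2}-\log\frac{1+\alpha}{1-\alpha}=\sum_{j\ge1}\frac{4j}{2j+1}\alpha^{2j+1}\ge\frac43\,\frac{\alpha^3}{1-\alpha^2}=\frac23\tau\alpha^3.$$
The factor $\zeta^2<1$ absorbs the $o(1)$ term, which proves (4.2). ∎

**Remark 4.3.** Let $k=\lceil\tau/\lambda\rceil$ with $\lambda\to0$. If $\tau<2$, Theorem 3.6 keeps the worst-case error of ALS above $\frac{2-\tau}{2+\tau}-o(1)$, whatever the sketch size. If $\tau>2$, (4.2) makes the error exponentially small in $p$. The threshold $2/\lambda$ is therefore exact. At the same iteration, the worst-case mean squared error of SP is still at least $(1-\lambda)^{2k}=e^{-2\tau}+o(1)$.

## 5. Special Cases

**Augmented Kaczmarz and Coordinate Descent.** These methods have $p=1$. By Theorem 3.5, no penalty improves on the gap of the corresponding projection method by more than a factor $1+8/(r-3)$, for $r>3$.

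**Augmented Block Kaczmarz.** For $r=p+1$, the construction of section 4 is a block Kaczmarz method on a square system. For example, take $p=2$, $B=I$, $G=I$, $\rho=1$ and
$$A=\begin{pmatrix}0&\sqrt3\,\varepsilon^2&0\\\sqrt{1/3}\,\varepsilon^{-2}&\sqrt{8/3}\,\varepsilon^{-2}&\varepsilon^{-3}\\\sqrt{1/3}\,\varepsilon^{-2}&\sqrt{8/3}\,\varepsilon^{-2}&-\varepsilon^{-3}\end{pmatrix}.$$
Draw the ordered row blocks $(1,2)$ and $(1,3)$ with equal probability. Then $\delta_{\rm SP}\le\frac23\varepsilon^2$, while $\delta_{\rm ALS}\ge(2-o(1))\varepsilon^2$.

**Randomly Ordered Blocks.** Suppose that $G=I$ and the columns of $S$ are exchangeable, as happens when each block is listed in random order. Then $\delta_{\rm ALS}\le5\delta_{\rm SP}$ for every $p$.

To see this, note that the weight $h$ chosen in Theorem 3.4 depends only on $P$. Hence $L_h$ commutes with permutations of the multiplier coordinates. Its restriction to $\mathbb R^r\times\operatorname{span}(1,\dots,1)$ is then a saddle matrix with one multiplier and the same Schur complement. The value of $\ell$ for this restriction is at least $\ell(L_h)$. The first part of Lemma 3.2 gives $\operatorname{Tr}R\le2$, so the proof of Theorem 3.4 applies with $N=5$.

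Thus the order of the rows inside a block, which has no effect on SP, can change the gap of ALS by a factor of order $p$.

**Gaussian Sketches.** If $S$ and $-S$ have the same distribution, then $C'=\mathbb E[F\otimes Q]=0$. Hence $\ell(L')\le\lambda_{\min}(\Sigma(L'))$, and (3.5) gives $\delta_{\rm ALS}\le\delta_{\rm SP}$.

**Penalty Sketching.** PS reads $e_{k+1}=(I-Z)e_k$, and $(I-Z)\otimes(I-Z)\succeq Q\otimes Q$. The argument for part 2 of Lemma 2.2 gives $\delta_{\rm PS}\le\delta_{\rm SP}$. Any gain over SP is therefore due to the multiplier.

## 6. Conclusion

A multiplier shared between sketches can beat exact projection. For $p\ne2$, the largest possible factor tends to $2p-1$ as the rank grows, and the error cannot become small before about $2/\lambda$ iterations. The extremal sketches are finely tuned. They identify the limit of the method, and section 5 shows that several common sketching rules gain little or nothing.

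**Extension.** For $p=2$ we have shown only that the supremum of $\delta_{\rm ALS}/\delta_{\rm SP}$ lies in $[3,5]$. The supremum of $\delta_{\rm ALS}/(2\lambda)$ does tend to $2p-1$ for every $p$, by Theorems 3.4 and 4.2. Our arguments use independent sketches, so they do not cover the greedy and capped rules of [1].

## Appendix

**Lemma A.1.** *Let $N\ge5$ be real, and let $X\succeq0$ with $\|X\|_F=1$. Put $\beta=(1-1/N)^2$ and*
$$\Xi=N\big((1-\beta)X^2+\beta X^4\big).$$

1. *If $R\succeq0$ and $\operatorname{Tr}R\le N-1$, then $\operatorname{Tr}\big(\Xi(I+R)^{-1}\big)\ge1$.*
2. *If $P$ is an orthogonal projector, $Q=I-P$ and $s=\operatorname{Tr}(\Xi P)$, then*
$$1-(1-s)_+^2\le N\big(1-\|QXQ\|_F^2\big).$$

*Proof.* Work in a basis where $X=\operatorname{diag}(x_i)$, so that $x_i\in[0,1]$ and $\sum x_i^2=1$. Put $c=N(1-\beta)=2-1/N$. For $t\ge0$, using $x_i^2\le1$ and then maximizing over $t$, we have
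$$(1+t)\Big(cx_i^2-\frac tN\Big)\le cx_i^2+2\Big(1-\frac1N\Big)x_i^2t-\frac{t^2}N\le cx_i^2+N\beta x_i^4=\Xi_{ii}.$$
Since $((I+R)^{-1})_{ii}\ge1/(1+R_{ii})$, taking $t=R_{ii}$ and summing gives
$$\operatorname{Tr}\big(\Xi(I+R)^{-1}\big)\ge c-\frac{\operatorname{Tr}R}N\ge1.$$
This proves part 1.

For part 2, put $y=\operatorname{Tr}\big(PX^2(I-X^2)\big)\ge0$. Then
$$1-\|QXQ\|_F^2=2\operatorname{Tr}(PX^2)-\|PXP\|_F^2,\qquad N\operatorname{Tr}(PX^2)=s+N\beta y.$$
Because $\|PXP\|_F^2\le\operatorname{Tr}(PX^2)$, the right side of the claimed inequality is at least $s$. This settles the case $s\ge1$. For $s<1$, the claim is equivalent to
$$\|PXP\|_F^2\le s^2/N+2\beta y.\tag{A.1}$$

Let $\theta=2(1-1/N)^3$. Since $N\ge5$, we have $\theta\ge1$ and $\theta\ge2\beta^2\ge(\beta/0.9)^2$. For $0\le x<1$,
$$\sqrt{\frac{1+x}{1-x}}\ge(1+x)\Big(1+\frac{x^2}2\Big)\ge1+0.9(x+x^2)\ge\frac{1+\beta(x+x^2)}{\sqrt\theta},$$
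where the middle step uses $1-4x+5x^2>0$.

The matrix $X'=X-\Xi/N$ has diagonal entries $x_i(1-x_i)\big(1+\beta(x_i+x_i^2)\big)$. The last display therefore gives $X'^2\preceq\theta X^2(I-X^2)$. Also $\|P\Xi P\|_F\le\operatorname{Tr}(P\Xi P)=s$. Hence
$$\|PXP\|_F\le\frac sN+\sqrt{\theta y}=\sqrt{\frac1N}\,\sqrt{\frac{s^2}N}+\sqrt{1-\frac1N}\,\sqrt{2\beta y}.$$
The Cauchy–Schwarz inequality now yields (A.1). ∎
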